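\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dn}[1]{\left\|#1\right\|_{\diamond}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact recovery from densely corrupted observations with a nearly optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recovery of a $k$-sparse vector $x^\star$ with random signs from $y=A_{\Omega\bullet}x^\star+e^\star$, where $A_{\Omega\bullet}$ consists of $m$ random rows of an $n\times n$ orthogonal matrix of coherence $\mu$, and $e^\star$ corrupts a random subset of the observations. Nguyen and Tran proved that $m\ge C\mu^2k\log^2n$ measurements suffice. Li replaced $\mu^2$ by $\mu$ for a corrupted fraction $c/\mu$, and asked whether the second logarithm can be removed. We show that $m\ge C\mu k\log n\log\log n$ measurements suffice for a polynomial-time decoder. This holds for every orthogonal matrix, every support, and any fixed fraction below $1/3$ of errors with adversarial values. For $k\ge n^c$ the bound is within a factor $\log\log n$ of what is needed with no errors at all. The decoder solves a sequence of $\ell_1$ problems in which the observations are reweighted by a semidefinite program. A new decoder is necessary: on Hadamard matrices the usual $\ell_1$ program needs order $k\log^2n$ measurements however it is tuned. The decoder is also stable under dense noise, with an error within $\sqrt\mu\,\mathrm{polylog}(n)$ of the oracle.
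\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, dense error correction, reweighted $\ell_1$-minimization, weak restricted isometry, random signs.
\end{IEEEkeywords}

\section{Introduction}

Compressed sensing reconstructs a $k$-sparse vector $x^\star\in\R^n$ from far fewer than $n$ linear measurements. In many systems the measurements are a random subset $\Omega$ of the coefficients of $x^\star$ in an orthogonal transform $A$. If $A_{ij}^2\le\mu/n$ for all $i,j$, then about $\mu k\log n$ clean coefficients are enough for $\ell_1$-minimization, and this order cannot be lowered in general \cite{CR,CP}.

Now suppose that $s$ of the $m=|\Omega|$ observations are wrong, by arbitrary amounts and at unknown places:
\begin{equation}
y=A_{\Omega\bullet}x^\star+e^\star .
\end{equation}
Building on work of Wright and Ma \cite{WM}, Nguyen and Tran \cite{NT} analyzed the program
\begin{equation}\label{eq:LP}
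\min_{x,e}\ \norm{x}_1+\lambda\norm{e}_1\quad\text{subject to}\quad y=A_{\Omega\bullet}x+e .
\end{equation}
When the signs of $x^\star$ and the locations of the errors are random, they proved that \eqref{eq:LP} corrects a constant fraction of errors once $m\ge C\mu^2k\log^2n$. They conjectured that the second logarithm is necessary under very dense corruption. Li \cite{Li} met the same logarithm and posed its removal as an open problem.

In this paper we show that the extra logarithm is a limitation of \eqref{eq:LP} rather than of the recovery problem. It arises because the transform of the sign vector of $x^\star$ has a few high peaks. A single parameter $\lambda$ must be large enough for the highest peak, and such a $\lambda$ also amplifies every corrupted observation. We give each observation its own weight and learn the weights from the data. This reduces the extra factor from $\log n$ to $\log\log n$.

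\subsection{Motivating applications}

\begin{itemize}
\item \textit{Sensor networks.} Each node reports one coefficient of a fast transform, and faulty nodes report arbitrary values. Our bound controls how many extra nodes such faults cost.
\item \textit{Joint source-channel coding.} A subsampled transform compresses a sparse source and also protects it against a channel that overwrites random symbols. Here $m$ is the block length.
\end{itemize}

\subsection{Notation and organization}

Subscripts denote restriction to index sets, and $A_{\Omega\bullet}$ is the submatrix with rows in $\Omega$. We put $\Phi=\sqrt nA$, with rows $a_i$ and columns $\Phi_j$, and $b=\sqrt n\,y$. Products and absolute values of vectors are taken entrywise. For an index set $I$ we write
\[
\M_If=\frac1m\sum_{i\in I}f_i,\qquad \M=\M_\Omega .
\]
The letters $C,c$ denote absolute constants that may change from line to line. Numbered constants depend only on the parameter $\kappa$ introduced below.

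Section \ref{sec:main} states the results. Section \ref{sec:structure} reduces them to three lemmas, which are proved in Section \ref{sec:lemmas} and the Appendix. Section \ref{sec:conv} analyzes the decoder, Section \ref{sec:opt} concerns optimality, and Section \ref{sec:end} lists what remains open.

\section{Main results}\label{sec:main}

\subsection{Sparse model}

Fix a real orthogonal matrix $A$ with $A_{ij}^2\le\mu/n$, a set $T$ of $k$ indices, and $\kappa\in(0,1)$. The randomness is the same as in \cite{NT}:
\begin{itemize}
\item $\Omega$ is a uniform set of $m$ rows, and $S$ is a uniform subset of $\Omega$ of size $s$;
\item $\epsilon\in\{\pm1\}^T$ is uniform and independent of $(\Omega,S)$.
\end{itemize}
Let $J=\Omega\setminus S$ be the set of clean rows. Except in Theorem \ref{thm:lower}, we assume that
\[
\rho:=s/m\le(1-\kappa)/3 .
\]
A pair $(x^\star,e^\star)$ is \textit{admissible} if $x^\star$ is supported in $T$, $\epsilon_jx^\star_j\ge0$ on $T$, and $e^\star$ is supported in $S$. Our guarantees hold for all admissible pairs at once. Thus the magnitudes of the signal and the values of the errors may be chosen by an adversary who sees $\Omega$, $S$ and $\epsilon$.

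\subsection{The reweighted decoder}

The decoder receives $A_{\Omega\bullet},y,k,\mu,\kappa$, a target accuracy $\Delta>0$, and a parameter $t\in[\log\log n,\log n]$. It uses constants $H,\beta,\theta,C_0$ depending only on $\kappa$, and the numbers
\[
\Lambda=C_0\sqrt{\mu kt},\qquad \eta=\theta^2\sqrt k/\log^3n .
\]
It starts from $x=0$ and $E=(\Lambda/\eta)(2\sqrt{\M b^2}+\Delta)$. While $E>\Delta$, it repeats the following round.
\begin{enumerate}
\item \textit{Weights.} Let $U=\{j:|x_j|\ge\theta E/\sqrt k\}$ and $r=b-\Phi_{\Omega\bullet}x$. Among the matrices $Q\succeq0$ supported on $U\times U$ with $\tr Q\le1$, maximize the concave function
\begin{equation}\label{eq:SDP}
\Psi(Q)=\frac1m\sum_{i\in\Omega}\min\{a_i^*Qa_i,\ H^2r_i^2/E^2\}.
\end{equation}
Put $\omega_i=(a_i^*Qa_i)^{1/2}$.
\item \textit{Estimate.} Replace $x$ by the minimizer over $z\in\R^n$ of
\begin{equation}\label{eq:QP}
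\norm{z}_1+\M\big[(\Lambda+\eta\beta\omega)\,|b-\Phi z|\big]+\frac{\eta}{2E}\norm{z-x}_2^2 .
\end{equation}
Then replace $E$ by $(1-\theta)E$.
\end{enumerate}
The output is $\widehat x=x$ and $\widehat e=y-A_{\Omega\bullet}\widehat x$. There are $O_\kappa(\log n+\log(1+\norm{y}_2/\Delta))$ rounds, each consisting of one semidefinite and one quadratic program.

\subsection{Exact recovery under sparse errors}

\begin{thm}\label{thm:main}
Suppose that $k\ge\log n$ and
\begin{equation}
m\ge C_1\,\mu k\log n\,\log\log n .
\end{equation}
With probability at least $1-4/n-1/\log n$, the decoder with $t=\log\log n$ returns $\norm{\widehat x-x^\star}_2\le\Delta$ for every admissible pair and every $\Delta>0$. If $k\ge C_2\log^7n$, the probability is at least $1-5/n$.
\end{thm}

Recovery becomes exact after finitely many rounds. Indeed, $\norm{\widehat e-e^\star}_2\le\Delta$ as well. Once $2\Delta$ is smaller than every nonzero magnitude in $x^\star$ and $e^\star$, thresholding $\widehat x$ and $\widehat e$ at $\Delta$ gives both supports. Then $x^\star$ solves a linear system, which has full column rank by Lemma \ref{lem:iso} below.

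Theorem \ref{thm:main} is the case $t=\log\log n$ of the next statement, which also shows the role of the error fraction.

\begin{thm}\label{thm:detail}
Let $\log\log n\le t\le\log n$ and $\delta=\min\{e^{-t},\exp(-c_1k/\log^6n)\}$. Suppose that
\begin{equation}\label{eq:m}
m\ge C_1\,\mu\max\{\rho kt,\ k,\ \log n\}\log n .
\end{equation}
With probability at least $1-4/n-\delta$, the decoder returns $\norm{\widehat x-x^\star}_2\le\Delta$ for every admissible pair and every $\Delta>0$.
\end{thm}

For $k\ge\log n$, the noiseless order $\mu k\log n$ is therefore enough for a fraction $1/\log\log n$ of errors. In \cite{NT}, order $\mu^2k\log n$ allows a fraction of order $1/\log n$. At the other end, $t=\log n$ gives failure probability $5/n$ for every $k$, under the condition of \cite[Theorem 2]{NT} with $\mu$ in place of $\mu^2$.

No sharper analysis of \eqref{eq:LP} could give Theorem \ref{thm:main}.

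\begin{thm}\label{thm:lower}
Let $A$ be the normalized Walsh--Hadamard matrix, indexed by $\mathbb F_2^{\log_2n}$, so that $\mu=1$. Let $T$ be a subspace with $k$ elements, where $n^{1/10}\le k\le n^{1/4}$. Fix $\rho_0>0$, and suppose that $s\ge\rho_0m$ and
\[
k\log n\le m\le c\rho_0k\log^2n .
\]
Let $x^\star$ have support $T$ and signs $\epsilon$, and let $e^\star$ be positive on $S$ and zero on $J$. With probability tending to one as $n\to\infty$, there is no $\lambda>0$ for which $(x^\star,e^\star)$ solves \eqref{eq:LP}.
\end{thm}

\subsection{Stable recovery under sparse and dense errors}

\begin{thm}\label{thm:stable}
Assume \eqref{eq:m}. With probability at least $1-4/n-\delta$, the following holds for every admissible pair and every $\nu$. If $y=A_{\Omega\bullet}x^\star+e^\star+\nu$ and $\Delta>0$ satisfies
\begin{equation}\label{eq:noise}
\Delta\ge C_3\sqrt{\mu t}\,(\log n)^3\sqrt{n/m}\,\norm{\nu}_2 ,
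\end{equation}
then the decoder returns $\norm{\widehat x-x^\star}_2\le\Delta$.
\end{thm}

Theorem \ref{thm:detail} is the case $\nu=0$, so only Theorems \ref{thm:lower} and \ref{thm:stable} need proofs.

\subsection{Contribution and relation to earlier work}

The closest results are \cite{NT} and \cite[Theorem 1.2]{Li}. Li treats independent isotropic rows and errors with random signs. He needs $m\ge C\mu k\log^2n$ and $s\le cm/\mu$. Theorem 1 of \cite{NT} is stated for fractions near $0.9$, but its proof requires $s/m$ to be a sufficiently small constant. With adversarial error values no decoder can reach the fraction $1/2$. At that fraction $S$ and $J$ are exchangeable, and data equal to $Ax$ on $J$ and to $2Ax$ on $S$ are explained equally well by $x$ and by $2x$.

Later work has moved in other directions. Chen and De \cite{CD} allow arbitrary signs and any fraction below $1/2$ for Fourier measurements, using a number of samples quadratic in $k$. The uniform guarantees of Adcock \textit{et al.} \cite{ABJN} require $m$ to grow with the product $ks$. Those of Zhang \textit{et al.} \cite{ZGLS} concern modulated frames, or errors that are sparse in a second, incoherent basis. Two preprints of Su \cite{Su} consider Fourier matrices of prime order only. One states a $k\log n$ bound for $m$ proportional to $n$. The other states $k\log^2n$ and announces $k\log n$ without proof. To our knowledge, Theorem \ref{thm:main} is the first polynomial-time guarantee below $k\log^2n$ for general orthogonal matrices and supports with a constant fraction of errors.

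Several ingredients are borrowed.
\begin{enumerate}
\item Chen, Koehler, Moitra and Yau \cite{CKMY} chose observation weights by semidefinite programming in robust regression without sparsity. They used the fact that a random corrupted set holds only its share of every quadratic form. Their alternating method also stops at $1/3$.
\item Lemma \ref{lem:iso} is a version of the weak restricted isometry property of Cand\`es and Plan \cite{CP}. We prove it with Maurey's empirical method and a level-set decomposition in the manner of Bourgain \cite{Bo} and Haviv and Regev \cite{HR}.
\item Lemma \ref{lem:cert} uses the least-squares certificate of \cite{CR}, a truncation of random sign sums as in \cite{dLKK}, and the contraction and projection argument for $\ell_1$ embeddings from \cite{Ta,CoP}.
\item Theorem \ref{thm:lower} uses peaks of Salem--Zygmund type \cite{SZ}.
\end{enumerate}
The new elements are the decoder and the sign-balance argument of Lemmas \ref{lem:bal} and \ref{lem:weights}. This argument shows that useful weights can be computed from the support of the current estimate alone.

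\section{Structure of the proof}\label{sec:structure}

The constants are chosen in the order $H,\beta,\theta,C_0,C_1$. We take $H$ to be a large absolute multiple of $1/\kappa$ and $\beta=\kappa/(8H)$. Then $\theta\le\beta^2/70$ is sufficiently small, and $C_0$ and $C_1$ are sufficiently large. Since $m\le n$, condition \eqref{eq:m} lets us assume that $n$ is large.

\subsection{Bernoulli model}

In the Bernoulli model each row independently falls in $S$ with probability $s/n$, in $J$ with probability $(m-s)/n$, and outside $\Omega$ otherwise. The pair $(|S|,|J|)$ takes at most $(n+1)^2$ values, and $(s,m-s)$ is the most likely one. Conditioning on this value gives the model of Section \ref{sec:main}.

We call a property of $(\Omega,S)$ \textit{typical} if it fails with probability at most $Cn^{-4}$ in the Bernoulli model. It then fails with probability at most $Cn^{-2}$ in our model. The finitely many typical properties used below thus hold together with probability at least $1-1/n$.

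\subsection{Three key lemmas}

Put $q=k/\log^3n$ and define
\[
\dn{h}=\max\Big\{\norm{h}_2,\frac{\norm{h_{T^c}}_1}{\sqrt q}\Big\},\qquad
N(h)=\M|\Phi h|,\qquad
Y(h)=\frac{\norm{h_{T^c}}_1+\Lambda N(h)}{\eta}.
\]
Since $\eta\le\theta\sqrt q$, we have
\begin{equation}\label{eq:norms}
\dn{h}\le\max\{\norm{h}_2,\theta Y(h)\}.
\end{equation}
Write $\rho_\Omega=1$, $\rho_J=1-\rho$ and $\rho_S=\rho$. All three lemmas assume \eqref{eq:m}.

\begin{lem}[Weak isometry]\label{lem:iso}
Typically, for all $v,h\in\R^n$ and $I\in\{\Omega,J,S\}$,
\begin{align}
|\M_I(\Phi v\,\Phi h)-\rho_I\inner{v,h}|&\le\theta\dn{v}\dn{h},\label{eq:iso}\\
\M_S|\Phi v\,\Phi h|&\le\rho\,\M|\Phi v\,\Phi h|+2\theta\dn{v}\dn{h}.\label{eq:abs}
\end{align}
\end{lem}

\begin{lem}[Inexact certificate]\label{lem:cert}
For typical $(\Omega,S)$, with probability at least $1-2/n-\delta$ over $\epsilon$, every $h\in\R^n$ satisfies
\[
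\inner{\epsilon,h_T}+\norm{h_{T^c}}_1+\Lambda(\M_J-\M_S)|\Phi h|\ \ge\ \eta\Big(\frac18Y(h)-\theta\dn{h}\Big).
\]
\end{lem}

\begin{lem}[Sign balance]\label{lem:bal}
For typical $(\Omega,S)$, with probability at least $1-1/n$ over $\epsilon$, every $h$ with $\norm{h}_2\le1$ and $Y(h)\le6$ satisfies
\[
\Big|\sum_{j\in T}\epsilon_jh_j|h_j|\Big|\le C\theta .
\]
\end{lem}

The lemmas fit together as follows. Lemma \ref{lem:cert} does not make $x^\star$ a minimizer. It does force the error $d=x-x^\star$ to have a very small value of $N(d)$, so the energy of $\Phi d$ sits on few rows. By Lemma \ref{lem:bal}, about half of the energy of $d_T$ then points in the direction of the signs $\epsilon$. On those coordinates the error enlarges the entries of $x$, so the decoder sees them in $U$. The clean rows can therefore contribute about $(1-\rho)/2$ to \eqref{eq:SDP}, while the corrupted rows contribute at most about $\rho$. For $\rho<1/3$ the weights must land partly on the rows that carry the error, and \eqref{eq:QP} removes a fixed proportion of it.

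\section{Proofs of the key lemmas}\label{sec:lemmas}

\subsection{Auxiliary results}

Throughout, $\zeta_i$ are independent uniform signs, $p=4\log n$, and $\norm{X}_{L^p}=(\E|X|^p)^{1/p}$. By Markov's inequality, $|X|\le e\norm{X}_{L^p}$ except with probability $n^{-4}$. The maximum of $n$ variables has $L^p$ norm at most twice the largest individual norm. Besides the inequalities of Hoeffding, Khintchine and Bernstein, we use four standard facts.
\begin{itemize}
\item[(F1)] \cite[Lemma 6.3, Theorem 4.12]{LT} For independent bounded processes $X_i(\cdot)$ and a bounded set $\mathcal U$ of vectors,
\begin{gather*}
\Big\|\sup_v\Big|\sum_i(X_i(v)-\E X_i(v))\Big|\Big\|_{L^p}\le2\Big\|\sup_v\Big|\sum_i\zeta_iX_i(v)\Big|\Big\|_{L^p},\\
\Big\|\sup_{u\in\mathcal U}\Big|\sum_i\zeta_i|u_i|\Big|\Big\|_{L^p}\le2\Big\|\sup_{u\in\mathcal U}\Big|\sum_i\zeta_iu_i\Big|\Big\|_{L^p}.
\end{gather*}
\item[(F2)] \cite[Theorem 6.10]{BLM} If $f$ is convex and $K$-Lipschitz, then $\Prob(f(\zeta)\ge\E f(\zeta)+u)\le e^{-u^2/(8K^2)}$.
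\item[(F3)] \cite[Theorem 4.1]{Tr} For symmetric $k\times k$ matrices $B_i$,
\[
\Prob\Big(\Big\|\sum_i\zeta_iB_i\Big\|\ge u\Big)\le2k\exp\Big(-\frac{u^2}{2\|\sum_iB_i^2\|}\Big).
\]
\item[(F4)] (Talagrand's inequality; see \cite{KR}.) Let $X_i$ be independent centered vectors with $\norm{X_i}_2\le B$ and $\sum_i\E\inner{X_i,v}^2\le V$ for all unit $v$. With probability at least $1-e^{-u}$,
\[
\Big\|\sum_iX_i\Big\|_2\le2\,\E\Big\|\sum_iX_i\Big\|_2+C\sqrt{Vu}+CBu .
\]
\end{itemize}

Let $G=\Phi_{\Omega T}^*\Phi_{\Omega T}/m$. For $j\notin T$, let $g_j=\frac1m\sum_{i\in\Omega}\Phi_{ij}a_{iT}$ and $\psi_j=G^{-1}g_j$. Estimates like the following appear in \cite{CR,NT}.

\begin{lem}\label{lem:gram}
Typically $\frac12I\preceq G\preceq2I$, and for all $j\notin T$ we have $\M\Phi_j^2\le2$ and $\norm{\psi_j}_2\le1/(4\sqrt{\log n})$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:iso}. The second follows from Bernstein's inequality, since $m\ge C_1\mu\log n$.

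The columns of $\Phi$ are orthogonal, so $g_j=\frac1m\sum_{i=1}^n(\mathbf 1_\Omega(i)-m/n)\Phi_{ij}a_{iT}$. This sum has $\E\norm{g_j}_2^2\le\mu k/m$, and (F4) applies with $V=\mu/m$ and $B=\mu\sqrt k/m$. Take $u=5\log n$. By \eqref{eq:m} and a union bound, typically $\norm{g_j}_2\le C/\sqrt{C_1\log n}$ for all $j\notin T$. Finally, $\norm{G^{-1}}\le2$.
\end{proof}

The next lemma is used twice, once for the rows of $\Phi$ and once for its columns. Let $L=\lceil\log_2n\rceil$.

\begin{lem}\label{lem:levels}
Let $\mathcal P$ be the convex hull of $\pm v_1,\dots,\pm v_n$, where $v_i\in[-1,1]^{n'}$ and $n'\le n$. Let $0<\gamma\le1/4$. There are finite sets $\mathcal F_0,\dots,\mathcal F_L$ with
\[
\log|\mathcal F_\ell|\le C\gamma^{-2}4^\ell\log^2n,\qquad \norm{f}_\infty\le3\cdot2^{-\ell}\quad(f\in\mathcal F_\ell),
\]
such that each $v\in\mathcal P$ admits disjointly supported $f_\ell\in\mathcal F_\ell$ with
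\[
\Big|v-\sum_\ell f_\ell\Big|\le2\gamma|v|+2/n\quad\text{entrywise}.
\]
\end{lem}

\begin{proof}
Write $v$ as the mean of a random element of $\{\pm v_i\}$, and average $K_\ell=\lceil2\gamma^{-2}4^\ell\log(4n)\rceil$ independent copies. By Hoeffding's inequality, some outcome $u_\ell$ satisfies $\norm{u_\ell-v}_\infty\le\gamma2^{-\ell}$. There are at most $(2n)^{K_\ell}$ possible outcomes.

Assign coordinate $i$ to the first $\ell\in\{0,\dots,L\}$ with $|u_{\ell,i}|\ge2^{-\ell}$, if there is one. Let $f_\ell$ equal $u_\ell$ on the coordinates assigned to $\ell$, and zero elsewhere. Let $\mathcal F_\ell$ be the set of vectors obtained in this way. Since $f_\ell$ is determined by $u_0,\dots,u_\ell$, the cardinality bound follows.

If $i$ is assigned to $\ell$, then $(1-\gamma)2^{-\ell}\le|v_i|\le2(1+\gamma)2^{-\ell}$. This gives $|f_{\ell,i}|\le3\cdot2^{-\ell}$ and $|v_i-f_{\ell,i}|\le2\gamma|v_i|$. An unassigned coordinate has $|v_i|\le2\cdot2^{-L}\le2/n$.
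\end{proof}

The proof of Lemma \ref{lem:iso} rests on Lemma \ref{lem:levels} and (F1)--(F3). It is given in the Appendix.

\subsection{Proof of Lemma \ref{lem:cert}}

Condition on a set $\Omega$ that satisfies Lemma \ref{lem:gram}.

\begin{proof}[Part 1: the corrupted rows]
We show that typically
\begin{equation}\label{eq:part1}
\M_S|\Phi h|\le\rho N(h)+\tfrac1{16}\big(N(h)+\norm{h_{T^c}}_1/\Lambda\big)\quad\text{for all }h .
\end{equation}
Let $\mathcal H=\{h:N(h)+\norm{h_{T^c}}_1/\Lambda\le1\}$ and $X=\sup_{h\in\mathcal H}|\M((\mathbf 1_S-\rho)|\Phi h|)|$. In the Bernoulli model the variables $\mathbf 1_S(i)$, $i\in\Omega$, are independent with mean $\rho$. With $z_i=\zeta_i\mathbf 1_S(i)$, (F1) gives
\[
\norm{X}_{L^p}\le4\Big\|\sup_{h\in\mathcal H}|\M(z\,\Phi h)|\Big\|_{L^p}.
\]
Let $P=\Phi_{\Omega T}G^{-1}\Phi_{\Omega T}^*/m$ be the orthogonal projection onto the range of $\Phi_{\Omega T}$. Then
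\[
\M(z\,\Phi h)=\M(Pz\;\Phi h)+\sum_{j\notin T}h_j\,\M\big(z(\Phi_j-\Phi_{\bullet T}\psi_j)\big).
\]
The supremum over $\mathcal H$ is therefore at most
\[
\norm{Pz}_\infty+\Lambda\max_{j\notin T}|\M(z\Phi_j)|+\Lambda\max_{j\notin T}|\M(z\,\Phi_{\bullet T}\psi_j)| .
\]
Row $i$ of $P$ has squared norm $P_{ii}\le2\mu k/m$. The sum $\M(z\Phi_j)$ has variance at most $2\rho/m$, and its terms are bounded by $\sqrt\mu/m$. The squared coefficients of the last sum add up to $\psi_j^*G\psi_j/m\le1/(m\log n)$. We apply Khintchine's inequality to the first and third terms and Bernstein's to the second:
\[
\norm{X}_{L^p}\le C\sqrt{\frac{\mu k\log n}m}+C\Lambda\Big(\sqrt{\frac{\rho\log n}m}+\frac{\sqrt\mu\log n}m+\frac1{\sqrt m}\Big)\le\frac{CC_0}{\sqrt{C_1}} .
\]
The last step uses \eqref{eq:m} and $t\le\log n$. For large $C_1$ we typically have $X\le1/16$, which gives \eqref{eq:part1}. Since $1-2\rho\ge1/3$, it follows that
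\begin{equation}\label{eq:gap}
\Lambda(\M_J-\M_S)|\Phi h|\ge\tfrac5{24}\Lambda N(h)-\tfrac18\norm{h_{T^c}}_1 .
\end{equation}
\end{proof}

\begin{proof}[Part 2: the clipped certificate]
Let $u=\Phi_{\Omega T}G^{-1}\epsilon$. For every $h$,
\begin{equation}\label{eq:dual}
\M(u\,\Phi h)=\inner{\epsilon,h_T}+\sum_{j\notin T}h_j\inner{\epsilon,\psi_j}.
\end{equation}
By Lemma \ref{lem:gram} and Hoeffding's inequality, $\max_j|\inner{\epsilon,\psi_j}|\le1/2$ except with probability $2/n$.

We do not bound $\norm{u}_\infty$. Instead we bound the energy of the excess $f=(|u|-\Lambda/12)_+$. Each $u_i$ is a weighted sum of signs with variance $\sigma_i^2=\norm{G^{-1}a_{iT}}_2^2\le4\mu k$, and $\M\sigma^2=\tr G^{-1}\le2k$. The Cauchy--Schwarz and Hoeffding inequalities give
\[
\E f_i^2\le(\E u_i^4)^{1/2}\,\Prob(|u_i|>\Lambda/12)^{1/2}\le\sqrt6\,\sigma_i^2e^{-C_0^2t/2304}.
\]
Put $Z=\sqrt{\M f^2}$. Since $t\ge\log\log n\ge1$, a large enough $C_0$ ensures that
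\[
\E Z^2\le5ke^{-C_0^2t/2304}\le e^{-t}\frac{\theta^6k}{16\log^6n}=e^{-t}(\theta\eta/4)^2 .
\]
Markov's inequality gives $\Prob(Z>\theta\eta/2)\le e^{-t}$.

Moreover, $Z$ is the distance from $u/\sqrt m$ to a cube. It is thus a convex, $\sqrt2$-Lipschitz function of $\epsilon$, and (F2) bounds the same probability by $\exp(-\theta^2\eta^2/256)$. With $c_1=\theta^6/256$, we get $Z\le\theta\eta/2$ except with probability $\delta$.

On these events, \eqref{eq:dual} and \eqref{eq:iso} yield
\[
|\inner{\epsilon,h_T}|\le\tfrac12\norm{h_{T^c}}_1+\tfrac1{12}\Lambda N(h)+\theta\eta\dn{h}.
\]
Together with \eqref{eq:gap}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bal}}

\begin{proof}
For $v\in\R^T$ put $B(v)=\sum_j\epsilon_jv_j|v_j|$, and note that
\begin{equation}\label{eq:lip}
|B(v)-B(v')|\le\norm{v-v'}_2(\norm{v}_2+\norm{v'}_2).
\end{equation}
Apply Lemma \ref{lem:levels} with $\gamma=\theta$ to the $n$ vectors $a_{iT}/\sqrt\mu$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-1/n$, for all $\ell$ and all $f\in\mathcal F_\ell$:
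\[
|B(f)|\le\norm{f}_\infty\norm{f}_2\sqrt{2\log(2n(L+1)|\mathcal F_\ell|)}\le C\theta^{-1}(\log n)\norm{f}_2 .
\]
Let $v\in\mathcal P$, and let $f=\sum_\ell f_\ell$ be its approximation. The supports are disjoint, so Cauchy--Schwarz over the levels gives $|B(f)|\le C\theta^{-1}(\log n)^{3/2}\norm{f}_2$. Also $\norm{v-f}_2\le2\theta\norm{v}_2+1$. By \eqref{eq:lip},
\begin{equation}\label{eq:hull}
|B(v)|\le C\theta\norm{v}_2^2+C\theta^{-1}(\log n)^{3/2}(\norm{v}_2+1)\quad\text{for all }v\in\mathcal P .
\end{equation}

Now let $h$ be as in the lemma, so that $\dn{h}\le1$ by \eqref{eq:norms}. Put $\tilde h=\frac1m\sum_{i\in\Omega}(\Phi h)_ia_{iT}$. Testing \eqref{eq:iso} against unit vectors supported in $T$ gives $\|\tilde h-h_T\|_2\le\theta$. By its definition $\tilde h$ lies in $\tau\mathcal P$, where
\[
\tau=\sqrt\mu\,N(h)\le6\eta\sqrt\mu/\Lambda\le6\theta^2/\log^3n .
\]
Rescaling \eqref{eq:hull}, we obtain
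\[
|B(\tilde h)|\le C\theta\|\tilde h\|_2^2+C\theta^{-1}(\log n)^{3/2}(\tau\|\tilde h\|_2+\tau^2)\le C\theta .
\]
One more use of \eqref{eq:lip} gives $|B(h_T)|\le C\theta$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}: convergence of the decoder}\label{sec:conv}

Lemmas \ref{lem:iso}--\ref{lem:bal} hold together with probability at least $1-4/n-\delta$. The rest of the argument is deterministic.

Let $w=\sqrt n\,\nu$ and $\bar\sigma=\sqrt{\M w^2}=\sqrt{n/m}\norm{\nu}_2$. With $C_3=3C_0\theta^{-3}$, condition \eqref{eq:noise} reads $\bar\sigma\le\theta\eta\Delta/(3\Lambda)$. Note that $\eta\le\Lambda$. We prove by induction that the error $d=x-x^\star$ always satisfies
\begin{equation}\label{eq:inv}
\norm{d}_2\le E,\qquad Y(d)\le6E .
\end{equation}
The decoder stops with $E\le\Delta$, so this proves the theorem.

At the start $d=-x^\star$. By \eqref{eq:iso},
\[
\norm{x^\star}_2\le2\sqrt{\M_J(\Phi x^\star)^2}\le2\sqrt{\M b^2}+\Delta,\qquad N(x^\star)\le2\norm{x^\star}_2 .
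\]
Hence \eqref{eq:inv} holds initially.

Consider now a round that begins with \eqref{eq:inv}. A round commutes with a common rescaling of $b$, $x$ and $E$, so we may take $E=1$. Then $\dn{d}\le1$ and $\bar\sigma\le\theta\eta/(3\Lambda)\le\theta/3$.

\subsection{The weights detect the error}

Define $N_\omega(h)=\M(\omega|\Phi h|)$.

\begin{lem}\label{lem:weights}
The weights satisfy $\M\omega^2\le1+\theta$, and
\begin{equation}\label{eq:wgap}
(\M_J-\M_S)(\omega|\Phi h|)\ge\tfrac13N_\omega(h)-6\theta\dn{h}\quad\text{for all }h .
\end{equation}
If $\norm{d}_2\ge1/2$, then also $N_\omega(d)\ge\beta$.
\end{lem}

\begin{proof}
Since $\norm{x_{T^c}}_1=\norm{d_{T^c}}_1\le6\eta$, we have $|U\setminus T|\le6\eta\sqrt k/\theta\le q$. Thus $\dn{v}=\norm{v}_2$ for every $v$ supported in $U$. Applying \eqref{eq:iso} to the eigenvectors of $Q$ gives $\M\omega^2\le1+\theta$ and $\M_S\omega^2\le\rho+\theta$.

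Next, let $v$ be a centered Gaussian vector with covariance $Q$. Then $\omega=\sqrt{\pi/2}\,\E|\Phi v|$ and $\E\norm{v}_2\le1$. Averaging \eqref{eq:abs} over $v$ gives $\M_S(\omega|\Phi h|)\le\rho N_\omega(h)+3\theta\dn{h}$, which implies \eqref{eq:wgap}.

Suppose now that $\norm{d}_2\ge1/2$. We first show that $U$ carries about half of the error. By Lemma \ref{lem:bal},
\[
\sum_{j\in T}(\epsilon_jd_j)_+^2=\tfrac12\norm{d_T}_2^2+\tfrac12\sum_{j\in T}\epsilon_jd_j|d_j|\ge\tfrac12\norm{d_T}_2^2-C\theta .
\]
For $j\in T\setminus U$ we have $\epsilon_jd_j=\epsilon_jx_j-|x_j^\star|\le\theta/\sqrt k$. These indices therefore contribute at most $\theta^2$ to the left side. Off the support, $\norm{d_{T^c\setminus U}}_2^2\le6\eta\theta/\sqrt k\le\theta$. Hence
\begin{equation}\label{eq:half}
\norm{d_U}_2^2\ge\tfrac12\norm{d}_2^2-C\theta .
\end{equation}

Take $v=d_U/\norm{d_U}_2$, extended by zero. On $J$ we have $r=w-\Phi d$, so \eqref{eq:iso} gives
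\[
\M_J|r\,\Phi v|\ge(1-\rho)\norm{d_U}_2-2\theta,\qquad \M_Jr^2\le(1-\rho)\norm{d}_2^2+C\theta .
\]
Let $u=\min\{|\Phi v|,H|r|\}$. Entrywise, $|r\,\Phi v|\le u|r|+(\Phi v)^2/H$. By Cauchy--Schwarz and \eqref{eq:half},
\[
\Psi(vv^*)\ge\M_Ju^2\ge\frac{\big((1-\rho)\norm{d_U}_2-2\theta-2/H\big)^2}{(1-\rho)\norm{d}_2^2+C\theta}\ge\frac{1-\rho}2-C\Big(\theta+\frac1H\Big).
\]
On the other hand, $\min\{\omega^2,H^2r^2\}\le H\omega|r|$. So the maximizer $Q$ satisfies
\[
\Psi(Q)\le\M_S\omega^2+H\,\M_J(\omega|r|)\le\rho+\theta+H(N_\omega(d)+\theta).
\]
We have $\Psi(Q)\ge\Psi(vv^*)$ and $(1-3\rho)/2\ge\kappa/2$. Our choice of $H$ and $\theta$ then gives $H(N_\omega(d)+\theta)\ge\kappa/4$. Thus $N_\omega(d)\ge2\beta-\theta\ge\beta$.
\end{proof}

\subsection{One round contracts the error}

Let $x^\star+h$ be the minimizer of \eqref{eq:QP}. By admissibility,
\[
\norm{x^\star+h}_1-\norm{x^\star}_1\ge\inner{\epsilon,h_T}+\norm{h_{T^c}}_1 .
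\]
By the triangle inequality, $|b-\Phi(x^\star+h)|-|b-\Phi x^\star|$ is at least $|\Phi h|-2|w|$ on $J$, and at least $-|\Phi h|$ on $S$. The total cost of the dense noise is at most
\[
2\M[(\Lambda+\eta\beta\omega)|w|]\le3\Lambda\bar\sigma\le\theta\eta .
\]
The objective \eqref{eq:QP} is $\eta$-strongly convex, so its value at $x^\star$ exceeds its minimum by at least $\eta\norm{h}_2^2/2$. We combine these facts with Lemma \ref{lem:cert} and \eqref{eq:wgap}, use $\beta\le1/6$, and multiply by $2/\eta$. The result is
\begin{equation}\label{eq:step}
\tfrac14Y(h)+\tfrac23\beta N_\omega(h)+\norm{h}_2^2+\norm{h-d}_2^2\le\norm{d}_2^2+2\theta+4\theta\dn{h}.
\end{equation}

If $\dn{h}>2$, then \eqref{eq:norms} makes the left side at least $2\dn{h}$, which exceeds the right side. So $\dn{h}\le2$, and the right side is at most $\norm{d}_2^2+10\theta$. In particular $Y(h)\le5\le6(1-\theta)$.

It remains to show that $\norm{h}_2^2\le1-2\theta$. This is immediate from \eqref{eq:step} if $\norm{d}_2<1/2$. Otherwise put $X=\norm{h-d}_2$. Since $Y(h-d)\le11$, we have $\dn{h-d}\le X+11\theta$. Cauchy--Schwarz, \eqref{eq:iso} and Lemma \ref{lem:weights} now give
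\[
N_\omega(h)\ge N_\omega(d)-N_\omega(h-d)\ge\beta-2X-22\theta .
\]
Substituting into \eqref{eq:step} and using $\theta\le\beta^2/70$, we find
\[
\norm{h}_2^2\le1+13\theta-\tfrac23\beta^2+\tfrac43\beta X-X^2\le1+13\theta-\tfrac29\beta^2\le1-2\theta .
\]
Thus \eqref{eq:inv} holds for the new error $h$ with $E=1-\theta$. This completes the induction. \hfill$\square$

Both inequalities in \eqref{eq:inv} were restored with a margin depending only on $\kappa$. It is therefore enough to solve \eqref{eq:SDP} to additive accuracy $\theta$, and to locate the minimizer of \eqref{eq:QP} within distance $E/\mathrm{poly}(n)$. Both tasks take polynomial time.

\section{Oracle comparisons and optimality}\label{sec:opt}

\subsection{Comparison with an oracle}

Suppose that an oracle reveals $T$ and $S$. Recovery of all admissible signals still requires $A_{JT}$ to have full column rank. For the matrix and support of Theorem \ref{thm:lower}, $A_{\bullet T}$ has exactly $k$ distinct rows, each repeated $n/k$ times. All of them must be sampled, which takes order $k\log k$ measurements. Placing such a matrix in a diagonal block of order $n/\mu$ multiplies this requirement by $\mu$. For $k\ge n^c$, Theorem \ref{thm:main} is thus optimal up to the factor $\log\log n$.

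Under dense noise, the least-squares estimate of the oracle has worst-case error of order $\sqrt{n/m}\norm{\nu}_2$. Theorem \ref{thm:stable} loses a factor $\sqrt{\mu t}\log^3n$ against it. The corresponding bound in \cite[Theorem 4]{NT} loses at least $\sqrt n$.

\subsection{Proof of Theorem \ref{thm:lower}}

Since $m^2/n\to0$, we may draw the $m$ rows independently, at a cost $o(1)$ in probability. Put $\lambda'=\lambda m/\sqrt n$. If $(x^\star,e^\star)$ solves \eqref{eq:LP}, then all directional derivatives are nonnegative:
\begin{equation}\label{eq:der}
\inner{\epsilon,h_T}+\norm{h_{T^c}}_1+\lambda'\big(\M_J|\Phi h|-\M_S(\Phi h)\big)\ge0\quad\text{for all }h .
\end{equation}
We test this on two directions, neither of which depends on $\lambda$.

\textit{The parameter cannot be small.} Let $u^2=(\log k)/(2k)$ and $Z=\sum_\chi e^{u\inner{\epsilon,\chi}}$, where $\chi$ runs over the $k$ characters of $T$. Then $\E Z=k\cosh^ku$. Distinct characters agree on half of $T$, and $\cosh2u\le\cosh^4u$. So the terms of $Z$ have nonpositive covariances, and
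\[
\frac{\operatorname{Var}Z}{(\E Z)^2}\le\frac{\cosh^{2k}u}{k}\le\frac{e^{ku^2}}k=k^{-1/2}.
\]
With probability $1-o(1)$, some $\chi$ therefore has $e^{u\inner{\epsilon,\chi}}\ge\frac12\cosh^ku$. This gives $\inner{\epsilon,\chi}\ge c\sqrt{k\log k}$.

Take $h=-\chi$ on $T$ and zero elsewhere. The vector $|\Phi h|$ equals $k$ on a fraction $1/k$ of all rows and vanishes on the rest. Given $\epsilon$, the variable $N(h)$ thus has mean $1$ and variance at most $k/m=o(1)$. With probability $1-o(1)$, \eqref{eq:der} forces $\lambda'\ge c\sqrt{k\log k}$.

\textit{The parameter cannot be large.} For $j\ne0$, the variables $\sum_{i\in S}\Phi_{ij}$ are pairwise independent, and each is a sum of $s$ independent signs. Since $\log n=o(s)$, each exceeds $\frac12\sqrt{s\log n}$ with probability $n^{-1/8+o(1)}$. By Chebyshev's inequality, the set $F$ of such $j$ has $|F|\ge\sqrt n$ with probability $1-o(1)$.

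Take $h=\mathbf 1_F/|F|$. Then $\norm{h}_1=1$ and $\M_S(\Phi h)\ge\sqrt{s\log n}/(2m)$. The clean rows are independent of $F$. So the conditional mean of $\M_J|\Phi h|$ is at most $\norm{h}_2\le n^{-1/4}=o(m^{-1/2})$. With probability $1-o(1)$, \eqref{eq:der} forces $\lambda'\le4m/\sqrt{s\log n}$.

The two bounds together require $m^2\ge c\,sk\log k\log n$. Since $s\ge\rho_0m$ and $\log k\ge\frac1{10}\log n$, this contradicts the hypothesis when its constant is small enough. \hfill$\square$

\section{Discussion and conclusion}\label{sec:end}

For subsampled orthogonal matrices and signals with random signs, a constant fraction of gross errors costs at most a factor $\log\log n$ in the number of measurements. The factor $\log n$ conjectured in \cite{NT} is real for the program \eqref{eq:LP}, but reweighting the observations avoids it.

Three limitations remain.
\begin{itemize}
\item We do not know whether $\log\log n$ can be removed for a constant fraction of errors. It enters only in Part 2 of the proof of Lemma \ref{lem:cert}, where the clipped energy must be smaller than a negative power of $\log n$.
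\item Our weights are useful only for $\rho<1/3$, and the range up to $1/2$ is open at this sample size.
\item For $k$ below order $\log^7n$, the failure probability in Theorem \ref{thm:main} tends to zero but is not shown to be $O(1/n)$.
\end{itemize}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Fix $I\in\{\Omega,J,S\}$. In the Bernoulli model it contains each row independently with probability $\rho_Im/n$. Let $\mathcal V$ be the unit ball of $\dn{\cdot}$, and let $\alpha=\sqrt{\mu k(\log n)/m}\le C_1^{-1/2}$.

Let $D_1$ and $D_2$ be the suprema over $v,h\in\mathcal V$ of the absolute deviations of $\M_I(\Phi v\,\Phi h)$ and $\M_I|\Phi v\,\Phi h|$ from their means. These means are $\rho_I\inner{v,h}$ and $\rho_In^{-1}\sum_{i=1}^n|\Phi v\,\Phi h|_i$. It therefore suffices to show that typically $D_1,D_2\le\theta$. Define
\[
R=\sup_{v,h\in\mathcal V}|\M_I(\zeta\,\Phi v\,\Phi h)|,\qquad W=\sup_{v\in\mathcal V}\M_I(\Phi v)^2\le1+D_1 .
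\]
By (F1), both $\norm{D_1}_{L^p}$ and $\norm{D_2}_{L^p}$ are at most $4\norm{R}_{L^p}$.

Condition on $I$. Splitting $v$ and $h$ along $T$ and $T^c$ gives $R\le R_0+2R_1$. Here $R_0$ is the supremum over $v,h$ supported in $T$, and $R_1$ is the supremum over pairs with $h_T=0$.

\textit{The term $R_0$.} We have $R_0=\|\sum_{i\in I}\zeta_iB_i\|$ with $B_i=a_{iT}a_{iT}^*/m$, and $\|\sum_iB_i^2\|\le\mu kW/m$. By (F3), the conditional $L^p$ norm of $R_0$ is at most $C\alpha\sqrt W$.

\textit{The term $R_1$.} Apply Lemma \ref{lem:levels} with $\gamma=\sqrt\alpha$ to the columns $\Phi_j/\sqrt\mu$, and multiply the resulting sets by $\sqrt{\mu q}$. If $h\in\mathcal V$ and $h_T=0$, then $\Phi h\in\sqrt{\mu q}\,\mathcal P$. Its approximation $f=\sum_\ell f_\ell$ satisfies
\[
\sqrt{\M_I(\Phi h-f)^2}\le2\gamma\sqrt W+2\alpha,\qquad \sum_\ell\M_If_\ell^2\le4(\sqrt W+\alpha)^2 .
\]
For a fixed vector $g$, put $Z(g)=\sup_{v\in\mathcal V}|\M_I(\zeta\,g\,\Phi v)|$. By Cauchy--Schwarz,
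\begin{equation}\label{eq:split}
Z(\Phi h)\le\sqrt W(2\gamma\sqrt W+2\alpha)+\sum_\ell Z(f_\ell).
\end{equation}
We treat $v_T$ by the second moment, and $v_{T^c}$ by the maximal inequality for sums of signs. This gives
\[
\E_\zeta Z(g)\le\sqrt{\frac{\mu\,\M_Ig^2}m}\Big(\sqrt k+\sqrt{2q\log(2n)}\Big)\le C\alpha\sqrt{\frac{\M_Ig^2}{\log n}} .
\]
By Cauchy--Schwarz over the $L+1$ levels, $\sum_\ell\E_\zeta Z(f_\ell)\le C\alpha(\sqrt W+\alpha)$ for every $h$.

The function $Z(g)$ is convex in $\zeta$, with Lipschitz constant $\norm{g}_\infty\sqrt{W/m}$. By (F2) and a union bound, the following holds with probability at least $1-e^{-u}$, for all $\ell$ and all $g\in\sqrt{\mu q}\,\mathcal F_\ell$:
\[
Z(g)-\E_\zeta Z(g)\le C\sqrt{\mu qW/m}\,\big(\gamma^{-1}\log n+\sqrt u\big).
\]
Since $\sqrt{\mu q/m}=\alpha/\log^2n$, the largest positive deviation has conditional $L^p$ norm at most $C\gamma^{-1}\alpha\sqrt W/\log n$. It enters \eqref{eq:split} at most $L+1$ times.

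\textit{Conclusion.} Collecting the terms, the conditional $L^p$ norm of $R$ is at most $C\sqrt\alpha\,(1+W)$. Taking the $L^p$ norm over $I$, we get
\[
\max\{\norm{D_1}_{L^p},\norm{D_2}_{L^p}\}\le C\sqrt\alpha\,(2+\norm{D_1}_{L^p}).
\]
For large $C_1$ the last term can be absorbed, and both norms are at most $\theta/e$. Markov's inequality completes the proof.
\end{proof}

\end{document}
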